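\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Singularities in the diffusion model without the uniqueness assumption: the sharp exceptional set and the exact remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For data on a submanifold of $\R^d$, Lu, Wang and Bal showed that the score of a diffusion model behaves like $(X-y_X)/t$ as $t\to0$, provided that $X$ has a unique nearest data point $y_X$. We remove this assumption, which typically excludes a hypersurface, and we compute the remainder. For a $C^r$ manifold, possibly with boundary and corners, the rescaled score has an explicit limit outside a set of Hausdorff dimension at most $d-2+1/(r-1)$. This exponent is optimal for every $r\in[2,\infty]$. A Denjoy--Carleman class guarantees a limit at every point if and only if it is quasianalytic. For every $C^2$ manifold of constant dimension without boundary, $t$ times the squared local $L^2$ norm of the remainder converges to an explicit integral over the medial axis. Boundaries and changes of dimension can produce a further factor $\log(1/t)$, whose coefficient is also explicit. No genericity assumption is made.
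\end{abstract}

\section{Introduction}

Generative models turn a data set into a device for drawing new samples. Diffusion models \cite{DDPM,SGM} do this by corrupting the data with a stochastic differential equation and then solving a related equation backward in time. The backward drift involves the score $S=-\nabla_X\log p(X,t)$ of the corrupted data, which has to be learned.

When the data lie on a lower-dimensional set $\Omega\subset\R^d$, the score blows up at the end of sampling \cite{Pid}. Lu, Wang and Bal \cite{LWB} identified the singularity. If $X\notin\Omega$ has a unique nearest point $y_X\in\Omega$, then
\begin{equation}\label{LWB}
S(X,t)=\frac{X-y_X}{t}\,\big(1+o(1)\big),\qquad t\to0 .
\end{equation}

This formula does not apply on the medial axis $\Sigma$, the set of points with several nearest points, which typically has dimension $d-1$. It is remarked in \cite{LWB} that uniqueness might be relaxed. The formula also gives no information on the remainder. These two questions are linked. The score is continuous in $X$, whereas $y_X$ jumps across $\Sigma$, and we will see that the leading mean-square error of \eqref{LWB} lies in a thin layer around $\Sigma$.

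\medskip\noindent\textbf{Main contributions.}
(1) For $C^r$ data manifolds with corners, we compute $\lim tS(X,t)$ outside a set of dimension at most $d-2+1/(r-1)$. We show that the limit can fail to exist on a set of exactly this dimension (Theorem~\ref{T1}).
(2) We characterize the Denjoy--Carleman classes in which the limit always exists everywhere (Theorem~\ref{T2}).
(3) We find the leading mean-square asymptotics of the remainder in \eqref{LWB}, with the exact constant, for $C^2$ manifolds with continuous positive densities (Theorem~\ref{T3}).
(4) We extend the pointwise limits to forward processes with nonlinear drift, a case left open in \cite{LWB} (Proposition~\ref{P}).

\medskip\noindent\textbf{Discussion of related work.}
Wan, Wang, Mishne and Wang \cite{Wan} proved that the denoiser converges to $y_X$ off $\Sigma$ for every distribution with finite second moment, with rates under geometric assumptions. Brosse and Dalalyan \cite{BD} obtained expansions in a boundary layer around manifolds with corners. On $\Sigma$, cluster points of the posterior are supported on the nearest points \cite{WFGH}; see also \cite{MWXY}.

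The closest work is by R.~and K.~Sakamoto \cite{SS}. They derive a softmax formula for the score near a point with finitely many nondegenerate nearest points on smooth branches of equal dimension. The same layer appears as a Burgers shock in \cite{Sar}. Our Lemma~\ref{Laplace} is a version of that Laplace computation, and we claim no novelty for it. Focal points are excluded by hypothesis in \cite{SS}. Our work is to determine how many such points $\Sigma$ can contain, what can happen there, and whether they contribute to the error.

For $C^\infty$ manifolds without boundary, the degenerate part of the cut locus has dimension at most $d-2$ \cite{MM,AG}. That case of Theorem~\ref{T1}(a) therefore follows from known results and the Laplace method. For finite $r$, the Sard--Federer theorem \cite[3.4.3]{Fed} bounds the dimension of the focal set only by $d-1+1/(r-1)$. We gain a full dimension on $\Sigma$, using Morse's decomposition \cite{Morse} with parameters as in \cite{Moreira}.

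Convergence of Laplace-type probability measures with analytic phase is known, for instance from the study of heat kernels by Neel and Sacchelli \cite{NS}. We follow the usual route through resolution of singularities, in the form given in \cite{BM}. Our counterexample adapts the alternating wells of van Enter and Ruszel \cite{ER}, so that they act simultaneously at a Cantor set of points.

An upper bound $O(t^{-1}\log(1/t))$ for the squared $L^2$ remainder can be obtained by comparing gradients of uniformly close convex functions, in the spirit of \cite{CCM}. A related logarithm occurs in vanishing viscosity rates \cite{CD}. Theorem~\ref{T3} identifies the coefficient of the logarithm, and finds the true leading term for manifolds of constant dimension without boundary.

\section{Background}

Throughout, $d\ge2$, and $\HH^s$ and $\dim$ denote Hausdorff measure and dimension. We use the conventions of \cite{LWB}. The forward process is
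\[
dX_t=-\tfrac12X_t\,dt+dW_t,\qquad X_0\sim p_{data},
\]
and $p(\cdot,t)$ is the density of $X_t$. Tweedie's formula reads
\begin{equation}\label{Tweedie}
S(X,t)=\frac{X-e^{-t/2}f(X,t)}{1-e^{-t}},\qquad f(X,t)=\mathbb E[X_0\mid X_t=X].
\end{equation}
The denoiser $f$ is the training target of the conditional expectation model (CEM) of \cite{LWB}.

Let $\Omega=\supp p_{data}$, let $\Pi(X)$ be the set of points of $\Omega$ nearest to $X$, and put
\[
\Sigma=\{X:\#\Pi(X)\ge2\},\qquad
u(X)=\max_{y\in\Omega}\big(X\cdot y-\tfrac12|y|^2\big).
\]
The function $u$ is convex and $\partial u(X)=\operatorname{conv}\Pi(X)$. Thus $\nabla u(X)=y_X$ off the Lebesgue-null set $\Sigma$, and
\begin{equation}\label{mono}
(y'-y)\cdot(X'-X)\ge0\qquad\text{for }y\in\Pi(X),\ y'\in\Pi(X').
\end{equation}

Formula \eqref{LWB} is proved in \cite{LWB} under two hypotheses. The first, (H1), is $X\notin\Sigma$. The second, (H2), asks for a chart near $y_X$ in which the density is bounded above and below. We keep a submanifold hypothesis and drop (H1).

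\section{A mathematical analysis of the score across the medial axis}

\subsection{The geometric framework}

Let $2\le r\le\infty$. For noninteger $r$, $C^r$ denotes the local H\"older class.

\medskip\noindent\textbf{(A$_r$) Submanifold Assumption.}
Each point $y$ of the closed set $\Omega$ has a neighbourhood in $\Omega$ of the form
\[
\{Y(z,v):(z,v)\in U,\ z\in\R^j,\ v\in[0,\infty)^{n-j}\},
\]
where $Y$ is a $C^r$ embedding of an open set $U\subset\R^n$ and $Y(0)=y$. The dimension $n$ may vary between components. The measure $p_{data}$ has a continuous positive density $\rho$ with respect to $\HH^n$.

\medskip
We call $\{Y(z,0)\}$ the \emph{face} of the chart. Countably many faces cover $\Omega$. The manifold has no boundary when $j=n$ everywhere.

Suppose $y\in\Pi(X)$ and put $F(z,v)=\frac12|X-Y(z,v)|^2$. Then $\nabla_zF(0)=0$, $\nabla_z^2F(0)\ge0$, and $\partial_{v_l}F(0)\ge0$ for all $l$. We call $y$ a \emph{regular} nearest point if $\nabla_z^2F(0)$ is invertible and every $\partial_{v_l}F(0)$ is positive. Its \emph{exponent} and \emph{weight} are then
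\begin{equation}\label{weight}
\lambda=n-\frac j2,\qquad
w=\frac{(2\pi)^{j/2}\,e^{|y|^2/4}\rho(y)\,J_Y(0)}{\sqrt{\det\nabla_z^2F(0)}\ \prod_l\partial_{v_l}F(0)},
\end{equation}
where $J_Y$ is the Jacobian of $Y$. These notions do not depend on the chart.

Let $G$ be the set of points that have at most two nearest points, all regular, and let
\[
E=\Sigma\setminus G .
\]
For $X\in\Sigma\setminus E$, with nearest points $y^\pm$, define
\[
\theta^\pm=\lim_{t\to0}\frac{w^\pm t^{\lambda^\pm}}{w^+t^{\lambda^+}+w^-t^{\lambda^-}},\qquad
\bar y_X=\theta^+y^++\theta^-y^-.
\]
For $X\notin\Sigma$, put $\bar y_X=y_X$.

\subsection{Singularity of the score function}

\begin{theorem}[Singularity without uniqueness]\label{T1}
Let $\gamma_r=d-2+\frac1{r-1}$, with $\gamma_\infty=d-2$.
\begin{itemize}
\item[(a)] Under (A$_r$),
\begin{equation}\label{limit}
\lim_{t\to0}tS(X,t)=X-\bar y_X\qquad\text{for every }X\notin E,
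\end{equation}
and $\dim E\le\gamma_r$. If $r$ is an integer, then $\HH^{\gamma_r}(E)=0$. In particular, $\HH^{d-1}(E)=0$ for all $r\ge2$.
\item[(b)] For every $r\in[2,\infty]$ and $1\le n<d$, there is a $C^r$ embedded $n$-sphere in $\R^d$ with the following property. For the uniform distribution on it, the set where $tS(X,t)$ has no limit has dimension exactly $\gamma_r$.
\end{itemize}
\end{theorem}

The proofs of the theorems are given in Section~\ref{proofs}.

\begin{remark}
Off $\Sigma$, the leading singularity depends only on the nearest point. On $\Sigma$ it also depends on the dimension, the boundary, the density and the curvature. Part (b) shows that the CEM target $f$, although bounded, need not converge even for $C^\infty$ data.
\end{remark}

So smoothness alone cannot eliminate the exceptional set. Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence with $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The Denjoy--Carleman class $\mathcal C_M$ consists of the smooth functions $g$ that locally satisfy $|\partial^\alpha g|\le C^{|\alpha|+1}\alpha!\,M_{|\alpha|}$ for some $C$. It is \emph{quasianalytic} when
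\[
\sum_k \frac{M_k}{(k+1)M_{k+1}}=\infty .
\]
The real analytic class corresponds to $M_k=1$.

\begin{theorem}[Existence of the limit everywhere]\label{T2}\leavevmode
\begin{itemize}
\item[(a)] If (A$_\infty$) holds with charts in a quasianalytic class $\mathcal C_M$, then $tS(X,t)$ converges at every $X\in\R^d$. The density need only be continuous and positive.
\item[(b)] If $\mathcal C_M$ is not quasianalytic, the sphere in Theorem~\ref{T1}(b) for $r=\infty$ can be chosen of class $\mathcal C_M$.
\end{itemize}
\end{theorem}

\subsection{The exact size of the remainder}

For $X\notin\Sigma$, let
\[
R(X,t)=S(X,t)-\frac{X-y_X}{t}.
\]
By Theorem~\ref{T1}, the quantities $y^\pm$, $\lambda^\pm$ and $\theta^\pm$ are defined $\HH^{d-1}$-almost everywhere on $\Sigma$.

\begin{theorem}[Exact remainder]\label{T3}
Assume (A$_2$) and let $\chi\in C_c(\R^d)$.
\begin{itemize}
\item[(a)] If $\Omega$ has no boundary and has constant dimension, then
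\[
\lim_{t\to0}\ t\int\chi\,|R(X,t)|^2\,dX
=\int_\Sigma\chi\,|y^+-y^-|\Big(\log\frac1{\theta^+\theta^-}-1\Big)\,d\HH^{d-1}.
\]
\item[(b)] In general,
\[
\lim_{t\to0}\ \frac t{\log(1/t)}\int\chi\,|R(X,t)|^2\,dX
=\int_\Sigma\chi\,|y^+-y^-|\,|\lambda^+-\lambda^-|\,d\HH^{d-1}.
\]
\end{itemize}
In each case the integral on the right converges absolutely.
\end{theorem}

\begin{remark}
The bracket in (a) is at least $\log4-1>0$. In that setting, $\|R(\cdot,t)\|_{L^2(B)}$ therefore has exact order $t^{-1/2}$ on every open ball $B$ that meets $\Sigma\setminus E$. The norm is taken with respect to Lebesgue measure, in keeping with the fixed-$X$ viewpoint of \cite{LWB}. The theorem makes no claim about norms weighted by $p(\cdot,t)$.
\end{remark}

\noindent\textbf{General forward processes.}
Consider $dX_t=h(X_t,t)\,dt+g(t)\,dW_t$. Assume that $g>0$, that $g$, $h$ and $\nabla_Xh$ are continuous, and that $\nabla_Xh$ is bounded.

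\begin{proposition}\label{P}
For compact $\Omega$, Theorems~\ref{T1}(a) and~\ref{T2}(a) hold for this process after two changes. The quantity $tS$ is replaced by $g(0)^2tS$, and the factor $e^{|y|^2/4}$ in \eqref{weight} is replaced by
\[
\mathcal A(X,y)=\exp\Big(\frac1{g(0)^2}\int_0^1h\big(y+s(X-y),0\big)\cdot(X-y)\,ds\Big).
\]
\end{proposition}

The factor $\mathcal A$ is the classical drift term in heat kernel asymptotics \cite{Mol}. The proof is in Appendix~\ref{appP}.

\subsection{Proofs}\label{proofs}

\noindent\textbf{Reduction to the heat kernel.}
All statements are local in $X$, so we fix an open ball $B$ and take $X\in B$. Choose $R_0$ such that $|X-y|\ge\dist(X,\Omega)+2$ whenever $X\in B$ and $|y|\ge R_0$. Discarding the data with $|y|>R_0$ changes $f$ by $O(e^{-c/t})$. On the rest, the posterior density with respect to $p_{data}$ is proportional to
\[
\exp\Big(\frac{X\cdot y}{2\sinh(t/2)}-\frac{|y|^2}{2(e^t-1)}\Big)
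=\exp\Big(\frac{X\cdot y-|y|^2/2}{t}+\frac{|y|^2}4+O(t)\Big).
\]
Set $\mu=e^{|y|^2/4}\mathbf 1_{|y|\le R_0}\,p_{data}$ and
\begin{gather*}
\varphi(X,y)=\tfrac12\big(|X-y|^2-\dist(X,\Omega)^2\big)=u(X)-X\cdot y+\tfrac12|y|^2,\\
Z_t(X)=\int e^{-\varphi(X,y)/t}\,d\mu(y),\qquad
f_t(X)=\frac1{Z_t(X)}\int y\,e^{-\varphi(X,y)/t}\,d\mu(y).
\end{gather*}
Then $f=f_t+O(t)$, and \eqref{Tweedie} gives
\begin{equation}\label{red}
S(X,t)=\frac{X-f_t(X)}t+O(1)\qquad\text{uniformly on }B.
\end{equation}

For $X$ near $X_*\in B$, the measure $Z_t^{-1}e^{-\varphi/t}\mu$ has mass $O(e^{-c/t})$ outside any fixed neighbourhood of $\Pi(X_*)$. Indeed, $\varphi\ge2c$ outside that neighbourhood, while $\varphi\le c$ on a fixed set of positive measure. In particular, $f_t(X)\to y_X$ for $X\notin\Sigma$, as in \cite{LWB,Wan}.

\begin{lemma}\label{Laplace}
Let $y_*$ be a regular nearest point of $X_*\in B$, with exponent $\lambda$. It has arbitrarily small neighbourhoods $V\subset\Omega$ with the following properties for $X$ near $X_*$. The function $\frac12|X-\cdot|^2$ attains its minimum $D(X)$ over $V$ at a single point $y(X)$. This point is $C^1$ in $X$ and satisfies the regularity conditions, and $\nabla D=X-y(X)$. Uniformly in $X$,
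\begin{align*}
\int_Ve^{-|X-y|^2/2t}\,d\mu&=t^\lambda e^{-D(X)/t}\big(w(X)+o(1)\big),\\
\int_V\big(y-y(X)\big)e^{-|X-y|^2/2t}\,d\mu&=t^\lambda e^{-D(X)/t}\,o(\sqrt t),
\end{align*}
where $w(X)$ is continuous and is given by \eqref{weight} at $y(X)$.
\end{lemma}

\begin{proof}
On a small box in the chart, and for $X$ near $X_*$, we have $\nabla_z^2F\ge cI$ and $\partial_{v_l}F\ge c$. The implicit function theorem gives a $C^1$ solution $z(X)$ of $\nabla_zF(z,0)=0$. With $y(X)=Y(z(X),0)$ and $D(X)=F(z(X),0)$,
\[
F(z,v)-D(X)\ge c'\big(|z-z(X)|^2+|v|\big)\qquad(v\ge0).
\]
The geometric assertions follow. Now substitute $z=z(X)+\sqrt t\,z'$ and $v=tv'$, which has Jacobian $t^\lambda$. Uniformly in $X$ and locally uniformly in $(z',v')$,
\[
\frac{F-D}{t}\to\tfrac12z'\cdot\nabla_z^2F\,z'+\nabla_vF\cdot v',\qquad
\frac{Y-y(X)}{\sqrt t}\to\partial_zY\,z',
\]
with derivatives taken at $(z(X),0)$. The second limit is odd in $z'$. Dominated convergence gives both formulas.
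\end{proof}

It follows that $G$ is open, and that $f_t=y_X+o(\sqrt t)$ uniformly near each point of $G\setminus\Sigma$. Near a point of $G\cap\Sigma$ there are two branches $y^\pm(X)$. Put $s=D^--D^+$. Locally $\Sigma=\{s=0\}$, $\nabla s=y^+-y^-\ne0$, and $y_X=y^+$ where $s>0$. With $\sigma(\xi)=1/(1+e^{-\xi})$, we have uniformly
\begin{equation}\label{layer}
\begin{aligned}
f_t&=y^-+(y^+-y^-)\,\sigma\big(s/t+\beta_t\big)+o(\sqrt t),\\
\beta_t&=\log(w^+/w^-)+(\lambda^+-\lambda^-)\log t+o(1).
\end{aligned}
\end{equation}

The size of $E$ will come from the next two lemmas. The first is Morse's decomposition with parameters, proved in Appendix~\ref{appM} for completeness.

\begin{lemma}\label{Morse}
Let $0\le q<\infty$, let $U\subset\R^k\times\R^l$ be open, and let $g\in C^q(U;\R^N)$. The zero set of $g$ is a countable union of sets $\Psi(A)$ of the following kind. The map $\Psi(a,c)=(a,b(a,c))$ is $C^1$ from an open set $V\subset\R^k\times\R^{l'}$ into $U$, with $l'\le l$. The set $A$ lies in $V$, and
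\[
g(\Psi(a,c'))=O(|c'-c|^q)\qquad\text{as }c'\to c,
\]
uniformly for $(a,c)\in A$ in any compact subset of $V$. If $q$ is an integer, $O$ can be replaced by $o$.
\end{lemma}

\begin{lemma}[A Sard theorem on the medial axis]\label{Sard}
Let $U\subset\R^m$ be open, let $\Phi\in C^q(U;\R^d)$ with $1\le q<\infty$, and let $y:U\to\Omega$ be continuous. For $1\le k\le m$, let $P$ be the set of $p\in U$ such that
\[
\Phi(p)\in\Sigma,\quad y(p)\in\Pi(\Phi(p)),\quad
\operatorname{rank}D\Phi(p)=k,\quad\Phi(p)-y(p)\in\operatorname{Im}D\Phi(p).
\]
Then $\Phi(P)$ is $\sigma$-finite for $\HH^{k-1+(m-k)/q}$. It is null for this measure if $q$ is an integer and $k<m$.
\end{lemma}

\begin{proof}
Near a point of $P$, choose $C^q$ coordinates $(a,b)\in\R^k\times\R^{m-k}$ in which $a$ consists of $k$ components of $\Phi$. The rank condition gives $\partial_b\Phi=0$ on $P$. Apply Lemma~\ref{Morse} to $\partial_b\Phi\in C^{q-1}$. It suffices to treat one pair $(\Psi,A)$, and we may shrink $A$ so that $\Psi(A)\subset P$.

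Put $H=\Phi\circ\Psi$. Integrating $\partial_cH=(\partial_b\Phi\circ\Psi)\,\partial_cb$ gives, locally,
\begin{equation}\label{flat}
|H(a,c')-H(a,c)|\le\omega(|c'-c|)\qquad\text{for }(a,c)\in A.
\end{equation}
Here $\omega$ is nondecreasing and $\omega(h)=O(h^q)$, with $\omega(h)=o(h^q)$ for integer $q$.

Consider the triples $(a,c,\tilde y)$ such that $(a,c)\in A$ and $\tilde y$ is a nearest point of $X=H(a,c)$ other than $y=y(\Psi(a,c))$. By the Lindel\"of property, it suffices to treat the triples near a fixed one $(a_*,c_*,\tilde y_*)$. Put
\[
N=y_*-\tilde y_*,\qquad L=\partial_aH(a_*,c_*).
\]
Since $\partial_b\Phi=0$ at $\Psi(a_*,c_*)$, the image of $L$ is that of $D\Phi$, so it contains $X_*-y_*$. The points $y_*$ and $\tilde y_*$ are equidistant from $X_*$, so $N\cdot(X_*-y_*)=-|N|^2/2$. Hence $N^TL\ne0$.

Fix $\eta\in(0,1)$ and take two triples sufficiently near the fixed one. Applying \eqref{mono} to $(y,\tilde y')$ and to $(\tilde y,y')$ gives
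\[
|N\cdot(X'-X)|\le\eta|X'-X|.
\]
By \eqref{flat} and the continuity of $\partial_aH$,
\[
|X'-X-L(a'-a)|\le\eta|a'-a|+\omega(|c'-c|).
\]
Therefore $|N^TL(a'-a)|\le C\eta|a'-a|+C\omega(|c'-c|)$, where $C$ depends only on $N$ and $L$. Let $Q$ be the orthogonal projection onto $\ker(N^TL)$, which has dimension $k-1$. For small $\eta$, we can absorb the term $C\eta|a'-a|$ and obtain
\[
|X'-X|\le C\big(|Q(a'-a)|+\omega(|c'-c|)\big).
\]

Given a small $\eps$, choose $h\le1$ with $\omega(h)\le\eps$. Divide the range of $Qa$ into cubes of side $\eps$, and that of $c$ into cubes of side $h$. This covers the points $X$ by $C\eps^{-(k-1)}h^{-(m-k)}$ sets of diameter at most $C\eps$. We can take $h$ to be a fixed multiple of $\eps^{1/q}$. For integer $q$ we can take $h/\eps^{1/q}\to\infty$. Both claims follow.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{T1}(a).}
We have already proved \eqref{limit} off $\Sigma$. On $\Sigma\setminus E$ it follows from \eqref{red} and \eqref{layer} with $s=0$. To estimate $E$ we may assume $r<\infty$, since the case $r=\infty$ follows by letting $r$ grow. Put $q=r-1$. Every $X\in E$ is of one of three types.

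\emph{At least three nearest points.} Three distinct points of a sphere are affinely independent, so $\partial u(X)$ has dimension at least $2$. For a convex function, the set of such points is countably $\HH^{d-2}$-rectifiable \cite{AAC}.

\emph{A nearest point at which $\nabla_z^2F$ is singular.} Take one of the countably many faces. Let $e_1(z),\dots,e_{d-j}(z)$ be a local $C^q$ frame of its normal bundle, and set
\[
\Phi(z,\xi)=Y(z,0)+\sum_i\xi_ie_i(z),\qquad y(z,\xi)=Y(z,0).
\]
Then $\Phi-y=\sum_i\xi_i\partial_{\xi_i}\Phi$ lies in $\operatorname{Im}D\Phi$. It is nonzero when $\Phi\in\Sigma$. Differentiating the identity $\nabla_zF=0$, which holds along $X=\Phi(z,\xi)$, gives
\[
(\partial_zY)^T\,d\Phi=\nabla_z^2F\,dz .
\]
Thus $\partial_zY$ maps $\ker\nabla_z^2F$ injectively into $(\operatorname{Im}D\Phi)^\perp$, and $D\Phi$ has rank $k\le d-1$. Lemma~\ref{Sard} applies with $m=d$, and its exponent satisfies
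\[
k-1+\frac{d-k}q\le d-2+\frac1q=\gamma_r .
\]
Since $k<m$, these points form an $\HH^{\gamma_r}$-null set when $r$ is an integer.

\emph{A nearest point at which some $\partial_{v_l}F$ vanishes.} Now $X-y$ is also orthogonal to $\partial_{v_l}Y$. Define $\Phi$ as before, using a frame of the vectors orthogonal to both $\partial_zY$ and $\partial_{v_l}Y$. Then $m=d-1$, and the exponent in Lemma~\ref{Sard} is at most $d-2$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T1}(b).}

\emph{Step 1: three functions.} Let $h_k=2^{-k^2}$ for $k\ge0$. For $k\ge1$, put $t_k=h_k^r/k!$ if $r<\infty$, and $t_k=h_k^k$ if $r=\infty$. In both cases
\begin{equation}\label{lac}
\sum_{i>k}t_ih_i^{-2}=o(t_kh_k^{-2}),\qquad\text{and hence}\qquad\sum_{i>k}t_i=o(t_k).
\end{equation}
Let $\kappa\ge0$ be smooth and $1$-periodic, with mean $1$, and vanishing on $[-\frac14,\frac14]$. Define $\psi$ and $q_\pm$ by $\psi(0)=\psi'(0)=0$ and
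\[
\psi''(z)=\sum_{k\ge1}\frac{t_k}{h_k^2}\,\kappa\Big(\frac z{h_k}\Big),\qquad
q_+(z)=\sum_{k\text{ even}}t_k\,\kappa\Big(\frac z{h_k}\Big),\qquad
q_-(z)=\sum_{k\text{ odd}}t_k\,\kappa\Big(\frac z{h_k}\Big).
\]
The functions $\psi,q_\pm$ are $C^r$, because $\sum_k t_kh_k^{-r'}<\infty$ for every finite $r'\le r$. Moreover, $\psi$ is strictly convex and $\psi''$ is bounded.

\emph{Step 2: a Cantor set.} Let
\[
K=\big\{c\in[-\tfrac18,\tfrac18]:\dist(c/h_k,\mathbb Z)\le\tfrac18\text{ for all }k\ge1\big\}.
\]
Say that an interval has generation $k$ if it has length $h_k/4$ and its centre lies in $h_k\mathbb Z$. An interval of generation $k-1$ contains at least $h_{k-1}/(Ch_k)$ intervals of generation $k$. Dividing mass equally among them gives a probability measure on $K$ for which each interval of generation $k$ has mass at most $C^kh_k$. An interval $I$ with $h_k\le|I|<h_{k-1}$ then has mass at most $3C^k|I|\le C_\eps|I|^{1-\eps}$. So $\dim K=1$.

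Let $c<c'$ lie in $K$, and let $k\ge1$ be the first index for which their nearest points in $h_k\mathbb Z$ differ. Then $c'-c\le h_{k-1}$, and $[c,c']$ contains a whole bump of $\kappa(\cdot/h_k)$. For finite $r$ and every $\eps>0$, this gives
\[
\psi'(c')-\psi'(c)\ge t_k/h_k\ge C_\eps^{-1}(c'-c)^{r-1+\eps}.
\]
Hence $\dim\psi'(K)\ge1/(r-1)$. For $r=\infty$ we only need that $0\in K$.

\emph{Step 3: the sphere.} Write $y=(y_1,y_2,y',y'')\in\R\times\R\times\R^{n-1}\times\R^{d-n-1}$. Let $\Lambda(y')\ge0$ be smooth and convex, zero for $|y'|\le4$, and tending to infinity with $|y'|$. Let $\zeta\ge0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12,\infty)$. Define $\Omega$ by $y''=0$ and
\[
y_1^2+y_2^2+\Lambda(y')=1+2\delta\big(\psi(y_1)+\zeta(y_2)q_+(y_1)+\zeta(-y_2)q_-(y_1)\big).
\]
For $\delta=0$ this is a compact regular level set of a convex function on $\R^{n+1}$. For small $\delta>0$ it stays in a fixed compact set, so it is a $C^r$ sphere by the implicit function theorem.

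Take $X=(\delta\psi'(c),0,X',X'')$ with $c\in K$ and $|X'|<1$. By Step~2, these points form a set of dimension at least $\gamma_r$. Put $\psi_c(z)=\psi(z)-\psi(c)-\psi'(c)(z-c)$. For $y\in\Omega$ with $|y'|\le4$,
\[
|X-y|^2=C_X+|X'-y'|^2+2\delta\big(\psi_c(y_1)+\zeta(y_2)q_+(y_1)+\zeta(-y_2)q_-(y_1)\big),
\]
where $C_X=1+|X''|^2+O(\delta)$ does not depend on $y$. For $|y'|>4$, we have $|X-y|^2\ge9+|X''|^2$. Since $q_\pm(c)=0$, the nearest points are exactly
\[
y^\pm=\Big(c,\ \pm\sqrt{1+2\delta\psi(c)-c^2},\ X',\ 0\Big).
\]

\emph{Step 4: oscillation.} Near $y^\pm$, use $(y_1,y')$ as coordinates. Since $q_\pm(c)=q_\pm'(c)=0$, the density of $\mu$ in these coordinates takes the same value at $y^+$ and $y^-$. The ratio of the masses of $e^{-\varphi/t}\mu$ near the two points is therefore $(1+o(1))I_+(t)/I_-(t)$, where, for a small fixed $\eps$,
\[
I_\pm(t)=\int_{|z-c|<\eps}\exp\Big(-\frac\delta t\big(\psi_c(z)+q_\pm(z)\big)\Big)\,dz .
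\]
Set $t=\delta t_k$ and $z=c+h_k\xi$. Let $k\to\infty$ along a sequence of fixed parity for which $c/h_k\to\tau$ modulo $1$. The terms of index $i<k$ in $\psi''$ and $q_\pm$ vanish for $|\xi|\le h_{k-1}/(8h_k)$. Those of index $i>k$ are negligible by \eqref{lac}. Thus
\[
\frac{\psi_c(z)}{t_k}\to W(\xi):=\int_0^\xi(\xi-\xi')\,\kappa(\tau+\xi')\,d\xi'.
\]
Also, $(q_+,q_-)/t_k$ tends to $(\kappa(\tau+\xi),0)$ for even $k$, and to $(0,\kappa(\tau+\xi))$ for odd $k$. The $k$th term of $\psi''$ alone gives $\psi_c(z)/t_k\ge|\xi|-1$, so dominated convergence applies. Along the even sequence,
\[
\frac{I_+}{I_-}\to\frac{\int e^{-W(\xi)-\kappa(\tau+\xi)}\,d\xi}{\int e^{-W(\xi)}\,d\xi}<1 .
\]
Along the odd sequence the limit exceeds $1$. Hence $f_t(X)$ has no limit, and by \eqref{red} neither has $tS(X,t)$. Part (a) gives the matching upper bound on the dimension. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T2}.}
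(a) We use the following result \cite[Theorem~5.9]{BM}. Let $g\not\equiv0$ belong to a quasianalytic class $\mathcal C_M$ on a connected open set. Over a neighbourhood of any compact subset, there is a finite composite $\pi$ of blowings-up such that $(g\circ\pi)\det D\pi$ is, in suitable local coordinates, a monomial times a nonvanishing function. The map $\pi$ is proper, and it is a diffeomorphism outside closed null sets.

Each factor of such a product is itself a monomial times a nonvanishing function. This holds for its Taylor series. It passes to the function by quasianalyticity and closure of the class under division by a coordinate.

Fix $X$, and cover $\Pi(X)$ by finitely many small connected charts. In each, take $g=\varphi(X,Y)\prod_lv_l$, omitting the first factor if it vanishes identically. Up to a null set, $\pi^{-1}\{v\ge0\}$ is locally a union of orthants. Near a zero of $\varphi(X,Y\circ\pi)$, we absorb the nonvanishing factor of this function into one coordinate.

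Partitions of unity now express $e^{-\varphi/t}\mu$, up to an exponentially small measure, as a finite sum of continuous images of measures $H_i\,m_{i,t}$. Here $H_i\ge0$ is continuous, and $m_{i,t}$ is one of
\[
e^{-x^\alpha/t}x^\beta\,dx\quad(\alpha\ne0),\qquad x^\beta\,dx
\]
on a cube $[0,\eps]^n$. Since $\rho>0$ and $\pi$ is injective almost everywhere, each $m_{i,t}$ has mass at most $CZ_t(X)$.

Every moment of $m_{i,t}$ is asymptotic to $c\,t^a|\log t|^b$ for some $c>0$ and $a,b\ge0$. To see this, note that $-\log x^\alpha$ maps a monomial measure on the cube to a multiple of a shifted convolution of exponential laws. So $x^\alpha$ maps it to a density asymptotic to $c's^{a-1}|\log s|^b$ as $s\to0$, and we integrate this against $e^{-s/t}$.

Let $\varrho(t)$ be the largest of the scales $t^a|\log t|^b$ of the finitely many total masses. All moments of each $m_{i,t}/\varrho(t)$ have finite limits, so these measures converge weakly. Hence $e^{-\varphi/t}\mu/\varrho(t)$ converges weakly. Its limit is nonzero because $\varrho(t)\le CZ_t(X)$. Thus $f_t(X)$ converges, and \eqref{red} applies.

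(b) Choose positive numbers $\ell_k$ with $\sum_k\ell_k<\frac12$ and $\ell_k(k+1)M_{k+1}/M_k\to\infty$. The infinite convolution of the uniform densities on $[0,\ell_k]$ is a bump whose $k$th derivative is bounded by $2^k/(\ell_0\cdots\ell_k)$ \cite[Theorem~1.3.5]{Hor}. This bound is at most $C_\eps\eps^kk!M_k$ for every $\eps>0$.

Use this bump to build $\kappa$, $\zeta$ and $\Lambda$ in the preceding proof. Each dilate $\kappa(\cdot/h_i)$ has $k$th derivative bounded by $C_i\,k!M_k$. Choose $t_i$ decreasing so fast that \eqref{lac} holds and $\sum_it_ih_i^{-2}C_i<\infty$. Then $\psi,q_\pm\in\mathcal C_M$. The class is closed under composition and inversion \cite[Theorems~4.7 and~4.10]{BM}, so $\Omega$ is of class $\mathcal C_M$. Steps~3 and~4 apply with $c=0$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T3}.}
Take $B\supset\supp\chi$. Put $L_t=1$ in case (a) and $L_t=\log(1/t)$ in case (b). Define
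\[
\delta_t(X)=f_t(X)-y_X,\qquad\eta_t=\frac{|\delta_t|^2}{tL_t}\,dX .
\]
By \eqref{red}, $R=-\delta_t/t+O(1)$. It therefore suffices to show that $\eta_t$ converges vaguely in $B$ to the measure $\eta$ on $\Sigma$ that appears in the statement.

On $G$ this follows from \eqref{layer}. The difficulty is that \eqref{layer} is not uniform near the complement of $G$. We control that region by the nonnegative Radon measure $\nu=\Delta u$.

\emph{Step 1: an estimate that holds through focal points.} Let $\mathcal K$ be a compact subset of a face of dimension $j$. We claim that
\begin{equation}\label{key}
\int_Be^{-\varphi(X,y)/t}\,dX+\int_Be^{-\varphi(X,y)/t}\,d\nu(X)\le Ct^{j/2}
\qquad(y\in\mathcal K,\ t\le1).
\end{equation}
For bounded $X$, the function $g(z)=\varphi(X,Y(z,0))$ is nonnegative and has uniform $C^2$ bounds near $\mathcal K$. For a small fixed $\eps$,
\[
0\le g\big(z-\eps\nabla g(z)\big)\le g(z)-\tfrac\eps2|\nabla g(z)|^2 .
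\]
Hence $\varphi(X,y)\ge c|P_y(X-y)|^2$, where $P_y$ projects onto the tangent space of the face. Integrating this $j$-dimensional Gaussian proves the Lebesgue bound on any ball.

For the second bound, fix $y$. Almost everywhere $\nabla_X\varphi=y_X-y$, and expanding $|X-y_X|^2$ gives
\[
|\nabla\varphi|^2=2(X-y)\cdot\nabla\varphi-2\varphi\le2(X-y)\cdot\nabla\varphi .
\]
Let $\mathcal E=e^{-\varphi/t}$, which is locally Lipschitz, and take $\chi_1\in C_c^\infty(\R^d)$ with $\chi_1\ge\mathbf1_B$. Since $\Delta\varphi=\nu$ and $\mathcal E\nabla\varphi=-t\nabla\mathcal E$,
\begin{align*}
\int\chi_1\mathcal E\,d\nu
&=\frac1t\int\chi_1\mathcal E|\nabla\varphi|^2\,dX-\int\mathcal E\,\nabla\chi_1\cdot\nabla\varphi\,dX\\
&\le-2\int\chi_1(X-y)\cdot\nabla\mathcal E\,dX+t\int\nabla\chi_1\cdot\nabla\mathcal E\,dX\\
&=\int\mathcal E\,\Big(2\operatorname{div}\big(\chi_1\,(X-y)\big)-t\Delta\chi_1\Big)\,dX\ \le\ Ct^{j/2}.
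\end{align*}

\emph{Step 2: $\nu(B\setminus G)=0$.} Suppose that $X$ has a nearest point in the relative interior of $\mathcal K$ at which $\nabla_z^2F$ is singular. Rescaling by $\sqrt t$ and using Fatou's lemma, we get
\[
t^{-j/2}\int_{\mathcal K}e^{-\varphi(X,y)/t}\,d\HH^j(y)\to\infty .
\]
By \eqref{key}, the left side is bounded in $L^1(B,\nu)$. So these points are $\nu$-null, again by Fatou's lemma. Countably many sets $\mathcal K$ suffice.

Every other point of $B\setminus G$ either lies in $E$, or lies outside $\Sigma$ and has $\partial_{v_l}F=0$ for some $l$. The first set is $\HH^{d-1}$-null by Theorem~\ref{T1}. The second is $\sigma$-finite for $\HH^{d-1}$. Indeed, it is covered by the countably many $C^1$ maps $\Phi$ with $m=d-1$ from the proof of that theorem.

Testing $\Delta u$ against a cutoff function gives
\[
\nu\big(B(X,\eps)\big)\le C\eps^{d-1}\operatorname*{osc}_{B(X,2\eps)\setminus\Sigma}\nabla u .
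\]
This is $O(\eps^{d-1})$ uniformly on $B$, and $o(\eps^{d-1})$ at each $X\notin\Sigma$. Covering by small balls shows that both sets are $\nu$-null.

\emph{Step 3: no concentration on $\nu$-null sets.} We first find constants $z_t>0$ such that, for small $t$, the function $\ell_t=\log(Z_t/z_t)$ satisfies
\begin{equation}\label{ell}
\ell_t\ge0\ \text{ on }B,\qquad\|\ell_t\|_{L^2(B,\,dX+d\nu)}\le CL_t .
\end{equation}
Let $y_*\in\Pi(X)$. In case (b), we have $\varphi(X,y)\le C|y-y_*|$ and $\mu(B(y_*,t))\ge ct^d$. Hence $c't^d\le Z_t\le C$, and $z_t=c't^d$ works.

In case (a), $X-y_*$ is normal to $\Omega$, so $\varphi(X,y)\le C|y-y_*|^2$. Integrating over $B(y_*,\sqrt t)$ gives $Z_t\ge z_t:=ct^{n/2}$. Then $\ell_t^2\le CZ_t/z_t$. Integrating \eqref{key}, with $j=n$, against $\mu$ proves \eqref{ell}.

The function
\[
u_t=u+t\log Z_t=t\log\int e^{(X\cdot y-|y|^2/2)/t}\,d\mu(y)
\]
is smooth and convex, and $\delta_t=\nabla(u_t-u)=t\nabla\ell_t$ almost everywhere. Let $\chi_0\in C_c^\infty(B)$ with $0\le\chi_0\le1$. Integration by parts gives
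\[
\frac1t\int\chi_0|\delta_t|^2\,dX
=\int\chi_0\ell_t\,d\nu-\int\chi_0\ell_t\,\Delta u_t\,dX-\int\ell_t\,\nabla\chi_0\cdot\delta_t\,dX .
\]
The middle integral is nonnegative. Also, $\delta_t\to0$ in $L^2(B)$ by bounded convergence. The Cauchy--Schwarz inequality and \eqref{ell} therefore yield
\begin{equation}\label{noconc}
\limsup_{t\to0}\int\chi_0\,d\eta_t\le C\,\nu(\supp\chi_0)^{1/2},
\end{equation}
with $C$ independent of $\chi_0$.

\emph{Step 4: the limit on $G$.} Near a point of $G\setminus\Sigma$ we have $\delta_t=o(\sqrt t)$, so $\eta_t\to0$. Near a point of $G\cap\Sigma$, \eqref{layer} gives
\[
\delta_t=(y^+-y^-)\big(\sigma(s/t+\beta_t)-\mathbf1_{s>0}\big)+o(\sqrt t).
\]
The last term is negligible by the triangle inequality in $L^2$. Use $s$ as a coordinate, so that $dX=|y^+-y^-|^{-1}\,d\HH^{d-1}\,ds$, and substitute $s=tL_t\xi$. The square of the bracket is at most $Ce^{-|\xi|}$, so dominated convergence applies.

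In case (b), this square tends almost everywhere to the indicator of an interval of length $|\lambda^+-\lambda^-|$. In case (a), $\beta_t\to\beta$ with $\sigma(\beta)=\theta^+$, and
\[
\int_\R\big(\sigma(\xi+\beta)-\mathbf1_{\xi>0}\big)^2\,d\xi
=\int_0^{\theta^+}\frac{x\,dx}{1-x}+\int_0^{\theta^-}\frac{x\,dx}{1-x}
=\log\frac1{\theta^+\theta^-}-1 .
\]
In both cases, $\eta_t\to\eta$ vaguely on $B\cap G$.

\emph{Step 5: conclusion.} Since $\HH^{d-1}(E)=0$, the measure $\eta$ is carried by $G$. By Step~4 and lower semicontinuity, $\int\chi_0\,d\eta$ also obeys the bound in \eqref{noconc}. In particular, $\eta$ is locally finite.

By Step~2, the compact set $\supp\chi\setminus G$ is $\nu$-null. Choose $\chi_0$ equal to $1$ near this set, with $\nu(\supp\chi_0)\le\eps^2$. Apply Step~4 to $\chi(1-\chi_0)$ and the preceding bounds to $\chi\chi_0$. This gives
\[
\limsup_{t\to0}\Big|\int\chi\,d\eta_t-\int\chi\,d\eta\Big|\le2C\|\chi\|_\infty\,\eps ,
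\]
and $\eps$ is arbitrary. \qed

\section{Examples}

We evaluate the constants of Theorem~\ref{T3} for three planar distributions.

\medskip\noindent\textbf{Two parallel lines.}
Let $X_0$ have a standard normal first coordinate and an independent fair sign as its second coordinate. Then $\Sigma$ is the horizontal axis. At a point of height $x$, the second component of $f$ is $\tanh\big(x/(2\sinh(t/2))\big)$. Theorem~\ref{T3}(a) gives the constant $2(\log4-1)$ per unit length. This agrees with the direct computation $\int_\R(\tanh\xi-\operatorname{sgn}\xi)^2\,d\xi=4\log2-2$.

\medskip\noindent\textbf{An ellipse.}
Take the uniform distribution on $y_1^2/A^2+y_2^2=1$ with $A>1$, and put $c=A-1/A$. Then $\Sigma=(-c,c)\times\{0\}$. At $(x,0)\in\Sigma$ we have $\theta^\pm=\frac12$ and $|y^+-y^-|=2\sqrt{1-x^2/c^2}$. For every open ball $B\supset\overline\Sigma$,
\[
\int_B|R(X,t)|^2\,dX\sim\frac{\pi(A-1/A)(\log4-1)}{t}.
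\]
The Laplace expansion breaks down at the focal points $(\pm c,0)$, but they do not contribute to this leading term.

\medskip\noindent\textbf{A circle and its centre.}
Mix the uniform distribution on the unit circle with an atom at the origin. Then $\Sigma=\{|X|=\frac12\}$. The exponents are $\frac12$ for the circle and $0$ for the atom. Hence $tS(X,t)\to X$ on $\Sigma$, however small the mass of the atom. For every open ball $B\supset\Sigma$,
\[
\int_B|R(X,t)|^2\,dX\sim\frac\pi2\,\frac{\log(1/t)}t .
\]

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{Morse}}\label{appM}

Write the variables as $(a,b)\in\R^k\times\R^l$, and argue by induction on $l+\lfloor q\rfloor$. If $l=0$ or $q<1$, take $\Psi$ to be the identity. The estimate is then trivial, or it follows from H\"older or uniform continuity. Otherwise, split the zero set of $g$ into two parts.

The part where $\partial_bg=0$ is the zero set of $(g,\partial_bg)\in C^{q-1}$. Apply the induction hypothesis to this map. For $(a,c)\in A$, we get $g(\Psi(a,c))=0$ and
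\[
\partial_c(g\circ\Psi)(a,c')=\partial_bg(\Psi(a,c'))\,\partial_cb(a,c')=O(|c'-c|^{q-1}).
\]
Integration from $c$ to $c'$ gives the estimate, with $o$ in place of $O$ for integer $q$.

Near a zero where $\partial_bg\ne0$, some component $g_i$ has $\partial_{b_j}g_i\ne0$. The zero set of $g_i$ is then locally a $C^q$ graph. Parametrize it by a map $\Gamma(a,\hat b)$, with $\hat b\in\R^{l-1}$, that preserves $a$. Apply the induction hypothesis to $g\circ\Gamma$, and compose the resulting maps with $\Gamma$. Countably many such graphs cover this part. \qed

\subsection{Proof of Proposition~\ref{P}}\label{appP}

The time change $t\mapsto\int_0^tg^2$, which is asymptotic to $g(0)^2t$, replaces $(h,g)$ by $(h/g^2,1)$. So assume $g=1$. Let $\mathsf b$ be a standard Brownian bridge, and put $\gamma_s=y+s(X-y)+\sqrt t\,\mathsf b_s$. Girsanov's theorem applies because $h$ has linear growth. After conditioning on the endpoint, it shows that the transition density from $y$ to $X$ is
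\[
(2\pi t)^{-d/2}e^{-|X-y|^2/2t}\,\mathcal A_t(X,y),
\]
where
\[
\mathcal A_t=\mathbb E\,e^{I_t},\qquad
I_t=\int_0^1h(\gamma_s,ts)\cdot d\gamma_s-\frac t2\int_0^1|h(\gamma_s,ts)|^2\,ds .
\]
All estimates below are uniform for bounded $X$ and $y$.

Write $d\mathsf b_s=dW'_s-\mathsf b_s\,ds/(1-s)$, where $W'$ is a Brownian motion. By Fernique's theorem,
\[
\Theta=\sup_s|\mathsf b_s|+\int_0^1\frac{|\mathsf b_s|}{1-s}\,ds
\]
has Gaussian tails. Since $|h(\gamma_s,ts)|\le C(1+\sqrt t\,\Theta)$, we have
\[
I_t\le C(1+t\Theta^2)+\mathcal M,\qquad
\mathcal M=\sqrt t\int_0^1h(\gamma_s,ts)\cdot dW'_s,\qquad
\langle\mathcal M\rangle\le Ct(1+t\Theta^2).
\]
The inequality $\mathbb Ee^{a\mathcal M}\le(\mathbb Ee^{2a^2\langle\mathcal M\rangle})^{1/2}$ and Cauchy--Schwarz give $\mathbb Ee^{4I_t}\le C$ for small $t$.

By the It\^o isometry and dominated convergence, $I_t\to\log\mathcal A$ in $L^2$. For the same reasons, $X\mapsto I_t$ is differentiable into $L^2$, with derivative bounded uniformly in $t\le1$. Hence $\mathcal A_t\to\mathcal A$ uniformly, and $\nabla_X\mathcal A_t=\mathbb E[e^{I_t}\nabla_XI_t]$ is bounded. Differentiating $p(X,t)$ now gives
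\[
tS(X,t)=\frac{\int(X-y)\,e^{-|X-y|^2/2t}\mathcal A(X,y)\,dp_{data}(y)}{\int e^{-|X-y|^2/2t}\mathcal A(X,y)\,dp_{data}(y)}+o(1).
\]
For fixed $X$, the fraction equals $X-f_t(X)$ for the measure $\mu=\mathcal A(X,\cdot)\,p_{data}$. This measure has a continuous positive density, which is all that the proofs of Theorems~\ref{T1}(a) and~\ref{T2}(a) require of it. The set $E$ depends only on $\Omega$, so it is unchanged. \qed

\end{document}
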